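# The Limits of Randomization and Predictions in Online House Allocation with Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

In online house allocation, houses arrive one by one, each of $n$ agents keeps a single house, and every other house is lost for good. For utilities in $[0,1]$, Teh et al. showed that envy can always be eliminated online with a total subsidy of at most $n-1$. For identical utilities, one coin toss brings the additive loss relative to the offline optimum down to $(n-1)/2$.

We show that almost none of this gain survives for general utilities in $[0,1]$: the optimal additive loss of a randomized algorithm against a non-adaptive adversary is $n-\Theta(\log n)$. The lower bound needs only binary utilities and $O(\log n)$ extra houses. If the algorithm also receives $b$ bits of perfect prediction, in any encoding, the optimal loss is $n-\Theta(\min\{n,b+\log n\})$. If it knows that there are at most $d\ge2$ extra houses, the optimal randomized loss is a $1-2^{-\Theta(d)}$ fraction of $n$ as $n\to\infty$. We also extend the optimal deterministic loss $(n-1)^2/n$ from identical to general utilities, and prove a randomized lower bound of $(n-2)/e$ for identical utilities.

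## 1 Introduction

Consider a housing office that learns of vacant apartments one at a time. It can move households between the apartments it holds, but an apartment that it turns down goes to someone else. At the end, the office compensates households until none envies another. A popular apartment now poses a dilemma. Keeping it may force a payment to a disappointed household, and that payment may in turn be envied by nearly everyone. Turning it down may be a mistake if a similar apartment appears later.

Teh et al. [13] recently formalized this setting as *online house allocation with subsidy*. They showed that the minimum subsidy can be attained online when there is at most one more house than there are agents, and that no bounded competitive ratio is possible in general. This led them to the *additive loss*, the worst-case difference between the online and offline subsidies when utilities lie in $[0,1]$.

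Their welfare-maximizing algorithm has loss at most $n-1$, simply because no envy-freeable allocation needs a larger subsidy. For identical utilities, the revised version of their paper proves that the optimal deterministic loss is $(n-1)^2/n$ and that randomization achieves $(n-1)/2$. Its only randomized lower bound on the loss is $1/6$, for two agents. It also shows that sufficiently detailed predictions recover the offline optimum.

In this paper, we ask how far the bound $n-1$ can be improved for general utilities, whether by randomization or by predictions of a given length.

### 1.1 Our Contributions

All results assume utilities in $[0,1]$, and randomized algorithms face a non-adaptive adversary. Let $L_b(n)$ be the optimal loss of a randomized algorithm that is given $b$ bits about the instance in advance. Logarithms are to base 2.

**Theorem 1.1.** *For $n\ge 2$ and $b\ge0$, we have $L_b(n)=n-\Theta(\min\{n,\,b+\log n\})$. Without predictions, for sufficiently large $n$,*
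$$n-2.23\log n\;\le\;L_0(n)\;\le\;n-\log n+O(\log\log n).$$

**Limits of randomization and predictions.** We construct binary instances that need no subsidy offline, but on which every online algorithm pays nearly every agent in full (Section 3). The bound holds even if the algorithm knows the number of houses and may rearrange the houses it holds arbitrarily.

**Matching guarantees.** Randomization always saves about $\log n$, however many houses arrive (Section 4). Each bit of prediction saves a constant amount, up to a linear number of bits (Section 5). Both proofs rest on the extreme Walrasian prices of the houses seen so far.

**Few extra houses.** With two extra houses and $n\ge6$, every deterministic algorithm already loses at least $n-4$. For a known, fixed number $d\ge2$ of extra houses, randomization saves a fraction of $n$ that is exponentially small in $d$ but does not vanish as $n$ grows (Section 6).

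**Deterministic algorithms and identical utilities.** The optimal deterministic loss for general utilities is exactly $(n-1)^2/n$. For identical utilities, the randomized guarantee $(n-1)/2$ cannot be improved by more than a factor of $e/2+o(1)$ (Section 6). Thus identical utilities are a worst case for deterministic algorithms, but not for randomized ones.

### 1.2 Related Work

**House allocation and subsidies.** Halpern and Shah [8] characterized envy-freeable allocations. Choo et al. [2] proved that minimizing the subsidy in house allocation is NP-hard, and Dai et al. [3] extended this to binary utilities. Our lower bound uses an observation that also appears in [3]: once one agent is paid 1, so is every agent who holds a house worthless to her. Gan et al. [5] find envy-free house allocations by repeatedly deleting overdemanded houses. The removal sequences of Section 5 are a cardinal analogue of that idea. All of these works are offline.

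**Online subsidies and advice.** The closest work is [13], whose model we adopt; statement numbers refer to its revised version. Kulkarni et al. [10] study online subsidies when items are irrevocably added to bundles, so there is no choice of which items to keep. Measuring a prediction by its length follows the advice model of Böckenhauer et al. [1].

**Assignment markets.** We use classical facts about competitive prices [4, 7] and gross substitutes [11, 12], which are stated in Section 2.2.

## 2 Preliminaries

An instance has a set $N=[n]$ of $n\ge2$ agents and houses $H=\{h_1,\dots,h_m\}$, where $m\ge n$. In round $t$, house $h_t$ arrives and the utilities $u_i(h_t)\in[0,1]$ are revealed. We write $H^t=\{h_1,\dots,h_t\}$ and $u_i(\varnothing)=0$, and use $T+h$ and $T-h$ for adding and removing one element.

An online algorithm assigns at most one house to each agent, and each house to at most one agent. Houses left unassigned at the end of a round are permanently discarded. The algorithm is *valid* if every agent holds a house after every round $t\ge n$. It is *$n$-flexible* if each update either rejects $h_t$ or consists of one chain: $h_t$ goes to an agent, her old house to another agent, and so on.

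### 2.1 Subsidies and Additive Loss

Subsidies $\mathbf s\ge0$ make a complete allocation $\mathbf a$ *envy-free* if $u_i(a_i)+s_i\ge u_i(a_j)+s_j$ for all $i,j$. Let $\mathrm{sub}(\mathbf a)$ be the least total of such subsidies, or $\infty$ if there are none. For a set $S$ of $n$ houses, let $\mu(S)$ be the least subsidy of an allocation of $S$. Every maximum-weight perfect matching on $S$ attains $\mu(S)$, and $\mu(S)\le n-1$ [13, Lemmas 2.5 and 4.1]. Let $\mathrm{OPT}=\min_S\mu(S)$.

An algorithm with $b$ bits of prediction receives a string in $\{0,1\}^b$ before round 1. It has *loss* at most $\beta$ if every instance has a string for which the expected final subsidy is at most $\mathrm{OPT}+\beta$. We let $L_b(n)$ be the infimum of the loss over valid randomized algorithms.

Call $V(S)=n-\mu(S)\ge1$ the *saving* of $S$. If an algorithm ends with a maximum-weight perfect matching on $S$, its expected subsidy exceeds $\mathrm{OPT}$ by
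$$n-\big(\mathbb E[V(S)]+\mathrm{OPT}\big).\tag{1}$$

In our analyses, we fix an optimal envy-free outcome $(\mathbf a^*,\mathbf s^*)$, write $S^*$ for its set of houses, and let $\sigma=\max_i s_i^*$.

### 2.2 Prices

For a house $h$, let $h'$ be a new copy with the same utilities, and let $Y'=\{h':h\in Y\}$. For a set $T$ of houses and copies, let $F(T)$ be the maximum weight of a matching between $N$ and $T$. The function $F$ is submodular, and its marginal values lie in $[0,1]$. The *lower* and *upper prices* of $h\in T$ are
$$p_h(T)=F(T+h')-F(T),\qquad P_h(T)=F(T)-F(T-h).$$
By submodularity, $p_h(T)\le P_h(T)$, and neither price increases when $T$ grows.

A vector $q\in\mathbb R^T_{\ge0}$ *supports* a partial allocation $\mathbf a$ of $T$ if each $a_i$ maximizes $u_i(h)-q_h$ over $h\in T\cup\{\varnothing\}$, where $q_\varnothing=0$. We use two known results.

**Proposition 2.1.**

*(a) (Gul and Stacchetti [7]) The vectors $p(T)$ and $P(T)$ are Walrasian prices. In particular, each supports every partial allocation of $T$ with welfare $F(T)$.*

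*(b) (Lehmann et al. [11]) The function $F$ satisfies gross substitutes. That is, suppose $D$ maximizes $F(D)-\sum_{x\in D}c_x$ for costs $c\ge0$, and some costs are raised. Then some maximizer for the new costs contains every element of $D$ whose cost is unchanged.*

The next lemma is a standard exchange property (see [12]). We include its short proof in Appendix A.

**Lemma 2.2.** *If $X$ and $Z$ are sets of houses and copies with $|X|>|Z|$, then $P_x(X)\le F(Z+x)-F(Z)$ for some $x\in X\setminus Z$.*

Prices certify a large saving in two ways: many upper prices may be high, or all lower prices may be bounded away from 1.

**Lemma 2.3.** *Let $S,T\subseteq H$ with $|S|=n$.*

*(a) $V(S)\ge\sum_{h\in S}P_h(S)$.*

*(b) If $S\subseteq T$ and $F(S)=F(T)$, then $V(S)\ge n\,(1-\max_{h\in T}p_h(T))$.*

*(c) If $q$ supports some partial allocation of $T$, then $p(T)\le q$.*

*(d) If $S^*\subseteq T$ and $h=a_i^*$, then $p_h(T)\le\sigma-s_i^*\le P_h(S^*)$ and $u_i(h)\ge\sigma-s_i^*$.*

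### 2.3 Priority Rules

A *priority rule* gives each house $h_t$ a priority in $\{0,1,2\}$ by round $\max\{t,n\}$. We implement such rules by adding house-dependent offsets to the utilities, a device also used in [13, Theorem 6.2].

**Lemma 2.4.** *Every priority rule yields a valid $n$-flexible algorithm with final subsidy $\mu(S)$, where $S$ maximizes the total priority among sets of $n$ houses and, subject to this, maximizes $F$.*

We call $S$ the *output* of the rule. To *protect* a set $\Pi$ of at most $n$ houses is to give them priority 1 and all other houses priority 0. The output then maximizes $F$ among $n$-sets containing $\Pi$. Such a set inherits high upper prices from any other $n$-set.

**Lemma 2.5.** *Let $S$ maximize $F$ among the $n$-subsets of $H$ that contain $\Pi$. Suppose some $n$-set $Z\subseteq H$ has $P_z(Z)\ge\alpha$ for all $z\in Z\setminus\Pi$. Then $P_h(S)\ge\alpha$ for all $h\in S\setminus\Pi$.*

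## 3 Limits of Randomization and Predictions

Fix integers $r\ge1$ and $k$ with $2r\le k\le n/2$, and choose $k$ disjoint pairs of agents. House $g_j$ is worth 1 to the two agents of pair $j$ and 0 to everyone else. A *blank* house is worth 0 to everyone. The houses arrive in three stages:

1. $n-2r$ blank houses;
2. the houses $g_1,\dots,g_k$;
3. duplicates of $g_{j_1},\dots,g_{j_r}$, where $(j_1,\dots,j_r)$ is a uniformly random sequence of distinct indices.

There are $k-r$ extra houses. The blanks and the duplicated houses together admit an envy-free allocation, so $\mathrm{OPT}=0$. Any other choice keeps a house that two agents compete for, and the resulting payment spreads to almost everyone. The algorithm, however, must discard most of its options before it sees the duplicates.

**Theorem 3.1.** *On these binary instances, every valid randomized algorithm with $b$ bits of prediction has loss at least*
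$$\left(1-\frac{2^{b+r}}{\binom kr}\right)(n-k-r).$$
*This holds even if the algorithm knows $k$ and $r$ and may reassign its houses arbitrarily.*

**Corollary 3.2.** *For sufficiently large $n$ and $0\le b\le n/4$, we have $L_b(n)\ge n-2.23(b+\log n)$. This holds already for binary utilities and $O(b+\log n)$ extra houses.*

In particular, any prediction model that guarantees a loss of at most $0.99n$ for general utilities must use $\Omega(n)$ bits, even if its predictions are never wrong.

## 4 Positive Subsidy Guarantees

The instances above leave a logarithmic amount unpaid. If few houses are in demand, the algorithm can guess which to keep. If many are, it can keep them all and avoid paying their holders. We now show that no instance escapes a version of this trade-off.

Fix an integer $k\in[n]$ and $\varepsilon\in(0,0.1]$. Call $h_t$ *marked* if $P_{h_t}(H^{\max\{t,n\}})>1-\varepsilon$. This is known by round $\max\{t,n\}$, since the algorithm can remember the utilities of discarded houses. We use three priority rules.

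- **Rule A.** Give priority 2 to the first $k$ marked houses, priority 1 to the other houses of $H^n$, and priority 0 to the rest.
- **Rule B.** Give each marked house priority 0 or 1 by an independent fair coin, and give each unmarked house priority 1.
- **Rule C($R$),** for a nonempty set $R\subseteq N$. Call a house *poor* if every agent in $R$ values it at most $0.6$. Protect the first $n-|R|$ poor houses, or all of them if there are fewer.

**Lemma 4.1.** *If at least $k$ houses are marked, then Rule A has saving at least $k(1-k\varepsilon)$.*

**Lemma 4.2.** *If fewer than $k$ houses are marked and $\sigma\le0.9$, then Rule B has expected saving at least $2^{-k}\varepsilon n/k$.*

In the remaining case, the optimum pays a large subsidy to some agent but may still be small in total. The houses of the heavily subsidized agents must then be unattractive to almost everyone, so a small sample of agents can recognize them.

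**Lemma 4.3.** *If $\sigma>0.9$ and $s_i^*\le0.1$ for all $i\in R$, then Rule C($R$) has saving at least $|R|/5$.*

A random choice among the three rules gives the following bound.

**Theorem 4.4.** *For sufficiently large $n$, there is a valid $n$-flexible randomized algorithm, using no predictions, with loss at most $n-\log n+5\log\log n+4$.*

## 5 Algorithms with Predictions

To match Corollary 3.2 for larger $b$, we need a constant saving per bit. Naming a house by its index is too expensive for this. Instead, the algorithm selects a few houses to ask about, and the prediction supplies the answers.

Let $\theta=0.95$. For $T\subseteq H$, let $Y(T)$ be the set $Y\subseteq T$ that maximizes $F(T\cup Y')-\theta|Y|$, with ties broken by minimizing $\sum_{h_t\in Y}2^t$. Thus $Y(T)$ consists of the houses that would be worth duplicating at cost $\theta$ each.

**Lemma 5.1.** *Let $T\subseteq Z\subseteq H$.*

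*(a) Every $h\in Y(T)$ has $p_h(T)>\theta$. If $Y(T)=\varnothing$, then every $h\in T$ has $p_h(T)\le\theta$.*

*(b) $Y(Z)\cap T\subseteq Y(T)$.*

*(c) At most $|Z\setminus T|$ houses $h\in Y(T)$ have $p_h(Z)\le\theta$.*

A *removal sequence* is a sequence $x_1,\dots,x_j$ with $x_i\in Y(H\setminus\{x_1,\dots,x_{i-1}\})$ for each $i$. Let $X$ be its set of houses. Although $X$ depends on the whole instance, the following *query procedure* finds it online. A query asks whether a given house belongs to $X$.

- In round $n$, set $T=H^n$. While $Y(T)$ contains a house that has not been queried, query the earliest such house, and delete it from $T$ if it belongs to $X$.
- In round $t>n$, add $h_t$ to $T$. If $h_t\in Y(T)$, query it, and delete it from $T$ if it belongs to $X$.

A queried house outside $X$ is a *false alarm*. It is *early* if it is queried in round $n$, and *late* otherwise.

**Lemma 5.2.** *After every round $t\ge n$, we have $T=H^t\setminus X$. Throughout round $n$, all false alarms found so far belong to $Y(T)$. If $\sigma\le0.9$, then $X\cap S^*=\varnothing$, and hence $|X|\le m-n$.*

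If there are few false alarms, then $X$ is cheap to describe. If there are many, the false alarms themselves provide many houses with high upper prices.

**Theorem 5.3.** *For every integer $1\le k\le n/4$, there is a deterministic valid $n$-flexible algorithm with $14k+2$ bits of prediction and loss at most $n-k/20$. Under an arbitrary prediction, its subsidy is at most $n-1$.*

Theorem 1.1 now follows. Corollary 3.2 and $L_b(n)\ge0$ give $n-L_b(n)=O(\min\{n,b+\log n\})$. The better of Theorems 4.4 and 5.3 gives the matching bound. Bounded values of $n$ are covered by $0\le L_b(n)\le n-1$.

## 6 Further Guarantees and Limits

This section concerns algorithms without predictions.

**Few extra houses.** The loss is zero with at most one extra house [13, Theorem 5.1]. With two extra houses and $n\ge6$, take $r=1$ and $k=3$ in Section 3. Every randomized algorithm loses at least $(n-4)/3$. The proof of Theorem 3.1 also shows that every deterministic algorithm pays at least $n-4$ on one of these three instances. The next theorem describes how the advantage of randomization fades as more houses are added.

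**Theorem 6.1.** *Let $d\ge2$ and $n\ge4d$. Let $L$ be the optimal randomized loss on instances with $m\le n+d$, when $d$ is known. Then*
$$\frac{8^{-d}}{40}\;\le\;1-\frac Ln\;\le\;2\sqrt d\,2^{-d}+\frac{3d}{n}.$$

**Deterministic algorithms.** For $n+1$ houses, a single price vector supports an optimal matching on every $n$-subset. This reduces general utilities to identical ones.

**Proposition 6.2.** *For general utilities in $[0,1]$, the optimal loss of a deterministic valid algorithm is exactly $(n-1)^2/n$.*

The lower bound is [13, Theorem 5.2]. What is new is the upper bound for non-identical utilities.

**Identical utilities.** The guarantee $(n-1)/2$ of [13, Theorem 5.3] has the right order of magnitude.

**Proposition 6.3.** *For $n\ge3$ and identical utilities in $\{0,1\}$, every valid randomized algorithm has loss at least $(n-1)\big(1-\frac1{n-1}\big)^{n-1}\ge(n-2)/e$.*

## 7 Conclusion and Future Work

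For general utilities in $[0,1]$, the universal bound $n-1$ on the additive loss is nearly optimal. Deterministic algorithms improve it by exactly $1-1/n$, randomization improves it by $\Theta(\log n)$, and a linear improvement requires a linear number of predicted bits.

Three constants remain open. The coefficient of $\log n$ in Theorem 1.1 lies between 1 and 2.23. The base of the exponential decay in Theorem 6.1 lies between 2 and 8. For identical utilities, the coefficient of $n$ in the randomized loss lies between $1/e$ and $1/2$.

## References

[1] H.-J. Böckenhauer, D. Komm, R. Královič, R. Královič, and T. Mömke. On the advice complexity of online problems. In *ISAAC*, 2009.

[2] D. Choo, Y. H. Ling, W. Suksompong, N. Teh, and J. Zhang. Envy-free house allocation with minimum subsidy. *Operations Research Letters*, 54, 2024.

[3] S. Dai, M. Li, X. Wu, and Y. Zhang. The complexity of minimizing subsidies in envy-free house allocation. arXiv:2608.22216, 2026.

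[4] G. Demange, D. Gale, and M. Sotomayor. Multi-item auctions. *Journal of Political Economy*, 94, 1986.

[5] J. Gan, W. Suksompong, and A. A. Voudouris. Envy-freeness in house allocation problems. *Mathematical Social Sciences*, 101, 2019.

[6] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

[7] F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 87:95–124, 1999.

[8] D. Halpern and N. Shah. Fair division with subsidy. In *SAGT*, 2019.

[9] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11, 1994.

[10] P. Kulkarni, R. Mehta, V. V. Narayan, and T. Ponitka. Online fair division with subsidy: When do envy-free allocations exist, and at what cost? arXiv:2510.13633, 2025.

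[11] B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55, 2006.

[12] K. Murota and A. Shioura. Simpler exchange axioms for M-concave functions on generalized polymatroids. *Japan Journal of Industrial and Applied Mathematics*, 35, 2018.

[13] N. Teh, S. Cohen, K. F. Celine, B. Yu, and M. J. Wooldridge. Online house allocation with subsidy. arXiv:2609.29691, 2026. Revised version.

## A Omitted Proofs from Section 2

### A.1 Proof of Lemma 2.2

Add dummy agents with zero utilities, which does not change $F$. There are then maximum-weight matchings $M_X$ and $M_Z$ covering all of $X$ and all of $Z$, respectively.

Since $|M_X|>|M_Z|$, their symmetric difference has a path component with one more edge from $M_X$ than from $M_Z$. One end of this path is an agent, and the other is an element $x\in X\setminus Z$. Exchanging the edges along the path gives matchings of $X-x$ and $Z+x$ with the same total weight. Hence $F(X-x)+F(Z+x)\ge F(X)+F(Z)$. ∎

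### A.2 Proof of Lemma 2.3

If $q$ supports a complete allocation $\mathbf a$ and $c\ge\max_h q_h$, then the subsidies $s_i=c-q_{a_i}$ eliminate envy. Let $\mathbf a$ be a maximum-weight perfect matching on $S$, and apply Proposition 2.1(a). Taking $q=P(S)$ and $c=1$ proves (a). Taking $q=p(T)$ and $c=\max_hp_h(T)$ proves (b).

For (c), let $q$ support $\mathbf a$, let $U$ be the set of assigned houses, and put $\pi_i=u_i(a_i)-q_{a_i}\ge0$. Price each copy like its original. Since $u_i(h)\le\pi_i+q_h$, every set $Z$ of houses of $T$ and their copies satisfies
$$F(Z)\le\sum_i\pi_i+\sum_{h\in Z}q_h,\tag{2}$$
with equality for $Z=U$. Therefore $p_h(T)\le F(U+h')-F(U)\le q_h$ for all $h\in T$.

For (d), agent $i$ does not envy an agent who is paid $\sigma$, so $u_i(a_i^*)+s_i^*\ge\sigma$. Together with envy-freeness, this shows that the prices $q_{a_i^*}=\sigma-s_i^*$ support $\mathbf a^*$ on $S^*$. By (c), $p_h(T)\le p_h(S^*)\le q_h$. By (2) with $U=S^*$ and $Z=S^*-h$, we get $P_h(S^*)\ge q_h$. ∎

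### A.3 Proof of Lemma 2.4

For any non-negative utilities, Algorithm 1 of [13] is valid and $n$-flexible, and it ends with a complete allocation of maximum welfare [13, Theorem 3.2]. Run it on the utilities $u_i(h)+(n+1)\rho(h)$, where $\rho(h)$ is the priority of $h$.

In the first $n$ rounds, every allocation that it compares uses all houses that have arrived. The priorities therefore do not affect its choices in these rounds and need not be known yet.

Since $0\le F\le n$, the final set $S$ maximizes total priority first and $F$ second. The offsets add the same amount to every perfect matching on $S$. Hence the final matching has maximum weight on $S$ under the true utilities, and it attains $\mu(S)$. ∎

### A.4 Proof of Lemma 2.5

Let $h\in S\setminus\Pi$. Lemma 2.2, applied to $Z$ and $S-h$, gives $z\in Z\setminus(S-h)$ with
$$P_z(Z)\le F(S-h+z)-F(S-h).$$
As $\Pi\subseteq S-h$, we have $z\notin\Pi$, so the left side is at least $\alpha$. The $n$-set $S-h+z$ contains $\Pi$, so the right side is at most $F(S)-F(S-h)=P_h(S)$. ∎

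## B Omitted Proofs from Section 3

### B.1 Proof of Theorem 3.1

Let $S^*$ consist of the blanks, the houses $g_{j_1},\dots,g_{j_r}$, and their duplicates. Give each pair $j_l$ its two houses, and give blanks to the other agents. No agent is envious, so $\mathrm{OPT}=0$. Say that the algorithm *succeeds* if its final set is $S^*$.

**The cost of failure.** Any other $n$-set contains some $g_j$ that has no duplicate. At least one agent of pair $j$ then holds a house worth 0 to her, and she must be paid at least 1. To avoid envying her, every agent whose own house is worth 0 to her must also be paid at least 1. Only $k+r$ houses are not blank, so the total subsidy is at least $n-k-r$.

**The probability of success.** Fix the prediction and the random bits of the algorithm. For $l\in[r]$, let $E_l$ be the event that, just before the $l$-th duplicate arrives, the algorithm holds all blanks, the first $l-1$ duplicates, and $g_{j_1},\dots,g_{j_l}$. The event $E_l$ is determined by $j_1,\dots,j_l$. Since discarded houses cannot be recovered, success requires every $E_l$.

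Condition on $j_1,\dots,j_{l-1}$, which determines the houses held at that time. The blanks and the $l-1$ duplicated houses with their duplicates occupy $n-2(r-l+1)$ places. Hence at most $2(r-l+1)$ of the $k-l+1$ equally likely values of $j_l$ lead to $E_l$. The probability of success is therefore at most
$$\prod_{l=1}^r\frac{2(r-l+1)}{k-l+1}=\frac{2^r}{\binom kr}.$$

Now take a union bound over the $2^b$ predictions and average over the random bits. However the prediction is chosen for each instance, the algorithm succeeds with probability at most $2^{b+r}/\binom kr$ on the random instance. The same bound thus holds on some fixed instance. ∎

### B.2 Proof of Corollary 3.2

Take $r=\lceil(b+\log n)/2.244\rceil$ and $k=4r$. For $b\le n/4$ and large $n$, we have $k\le n/2$.

We use $\binom{4r}r\ge(256/27)^r/(4r+1)$ and $\log(128/27)>2.245$. For large $n$, these give $2^r/\binom{4r}r\le2^{-2.244r}\le2^{-b}/n$. By Theorem 3.1, the loss is at least $n-5r-1$. Since $5/2.244<2.229$, this is at least $n-2.23(b+\log n)$ for large $n$. There are $3r$ extra houses. ∎

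## C Omitted Proofs from Section 4

### C.1 Proof of Lemma 4.1

Let $A$ be the set of the first $k$ marked houses, let $T=H^n\cup A$, and let $j=|A\setminus H^n|$. The output $S$ satisfies $A\subseteq S\subseteq T$. Adding the houses of $A\setminus H^n$ in order of arrival and using submodularity gives
$$F(T)\ge F(H^n)+j(1-\varepsilon).$$

If $h\in A\setminus H^n$, then $F(T-h)\le F(H^n)+j-1$, so $P_h(T)\ge1-j\varepsilon$.

If $h\in A\cap H^n$, then $j\le k-1$ and $F(T-h)\le F(H^n-h)+j\le F(H^n)-(1-\varepsilon)+j$. Hence $P_h(T)\ge1-(j+1)\varepsilon$.

In both cases $P_h(S)\ge P_h(T)\ge1-k\varepsilon$. The claim follows from Lemma 2.3(a). ∎

### C.2 Proof of Lemma 4.2

Every house with $p_h(H)>1-\varepsilon$ is marked, because $p_{h_t}(H)\le P_{h_t}(H^{\max\{t,n\}})$. There are fewer than $k$ such houses. Hence, with $\gamma=\varepsilon/k$, some open interval $(\alpha,\alpha+\gamma)\subseteq[1-\varepsilon,1]$ contains none of the prices $p_h(H)$.

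Let $X=\{h:p_h(H)\ge\alpha+\gamma\}$. All houses in $X$ are marked. Since $\alpha+\gamma>0.9\ge\sigma$, Lemma 2.3(d) gives $X\cap S^*=\varnothing$, so $|H\setminus X|\ge n$.

Take an allocation supported by $p(H)$, and raise every price by $1-\alpha-\gamma\ge0$. This does not change how any agent ranks the houses. Unassign every agent whose utility minus price is now at most 0. The raised prices support the resulting partial allocation. It uses no house of $X$, since those houses now cost at least 1, and every other house costs at most $1-\gamma$. By Lemma 2.3(c), $p_h(H\setminus X)\le1-\gamma$ for all $h\notin X$.

With probability at least $2^{-k}$, the houses of priority 0 are exactly those in $X$. The output $S$ then satisfies $S\subseteq H\setminus X$ and $F(S)=F(H\setminus X)$. Lemma 2.3(b) gives $V(S)\ge\gamma n$. ∎

### C.3 Proof of Lemma 4.3

Let $\Pi$ be the protected set. The output has at least $|R|$ houses outside $\Pi$. By Lemmas 2.5 and 2.3(a), it suffices to find an $n$-set $Z$ with $P_z(Z)\ge0.2$ for all $z\in Z\setminus\Pi$.

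**Case 1: every poor house is protected.** Take $Z=S^*$. If $s_j^*>0.5$, then every $i\in R$ has
$$u_i(a_j^*)\le u_i(a_i^*)+s_i^*-s_j^*<0.6,$$
so $a_j^*\in\Pi$. Thus each $z=a_j^*\notin\Pi$ has $s_j^*\le0.5$, and Lemma 2.3(d) gives $P_z(Z)>0.4$.

**Case 2: $|\Pi|=n-|R|$.** For $i\in R$, Lemma 2.3(d) gives $u_i(a_i^*)>0.8$, so $a_i^*$ is not poor. Hence $Z=\Pi\cup\{a_i^*:i\in R\}$ has $n$ elements.

Fix $z=a_{i_1}^*$ with $i_1\in R$, and take a maximum-weight matching of $Z-z$. As long as agent $i_j$ holds a house $a_i^*$ with $i\in R$ in this matching, let $i_{j+1}=i$. Nobody holds $a_{i_1}^*$ and no house is held twice, so these agents are distinct. The sequence ends at an agent $i_\ell\in R$ who holds a poor house or nothing.

Reassign each $i_j$ to $a_{i_j}^*$. This gives a matching of $Z$. By envy-freeness, each agent $i_j$ with $j<\ell$ gains at least $s_{i_{j+1}}^*-s_{i_j}^*$. By Lemma 2.3(d), agent $i_\ell$ gains at least $\sigma-s_{i_\ell}^*-0.6$. The sum telescopes, so
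$$P_z(Z)\ge\sigma-s_{i_1}^*-0.6>0.2.\qquad∎$$

### C.4 Proof of Theorem 4.4

Let $\lambda=\log n$, $k=\lfloor\lambda-5\log\lambda\rfloor$, $\varepsilon=\lambda^{-2}$, and $\ell=\lceil10\lambda^2\rceil$. With probability $1/\lambda$, run Rule B. With probability $1/\lambda$, run Rule C($R$) for a uniformly random set $R$ of $\ell$ agents. Otherwise, run Rule A.

By Lemma 2.4 and (1), it suffices to show that $\mathbb E[V(S)]+\mathrm{OPT}\ge k-3$. We may therefore assume that $\mathrm{OPT}<\lambda$. At least one of the following cases applies.

**Case 1: at least $k$ houses are marked.** Lemma 4.1 gives $\mathbb E[V(S)]\ge(1-2/\lambda)\,k\,(1-1/\lambda)\ge k-3$.

**Case 2: fewer than $k$ houses are marked and $\sigma\le0.9$.** Since $2^{-k}n\ge\lambda^5$, Lemma 4.2 gives $\mathbb E[V(S)]\ge\lambda^{-1}\cdot\lambda^5\cdot\lambda^{-2}/k\ge\lambda$.

**Case 3: $\sigma>0.9$.** Fewer than $10\lambda$ agents have $s_i^*>0.1$. For large $n$, the set $R$ avoids all of them with probability at least $1-10\lambda\ell/n\ge1/2$. Lemma 4.3 gives $\mathbb E[V(S)]\ge\ell/(10\lambda)\ge\lambda$. ∎

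## D Omitted Proofs from Section 5

### D.1 Proof of Lemma 5.1

We begin with (c). Let $W=\{h\in Y(T):p_h(Z)\le\theta\}$, and suppose that $|W|>|Z\setminus T|$. Then $|T\cup W'|>|Z|$, so Lemma 2.2 gives $h\in W$ with $P_{h'}(T\cup W')\le p_h(Z)\le\theta$. By submodularity, deleting $h$ from $Y(T)$ does not decrease the objective that defines $Y(T)$. This contradicts the choice of $Y(T)$, including its tie-breaking rule.

The first claim in (a) is (c) with $Z=T$. The second follows by comparing $Y=\varnothing$ with $Y=\{h\}$.

For (b), give each house of $Z$ cost 0 and each copy $h_t'\in Z'$ cost $\theta+\eta2^t$. For sufficiently small $\eta>0$, this perturbation implements the tie-breaking rule for both $Z$ and $T$. In particular, $Z\cup Y(Z)'$ maximizes value minus cost.

Raise to 2 the costs of the houses in $Z\setminus T$ and of their copies. By Proposition 2.1(b), some new maximizer contains $T\cup(Y(Z)\cap T)'$. It contains no element of cost 2, so it equals $T\cup Y(T)'$. ∎

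### D.2 Proof of Lemma 5.2

Only houses of $X$ are ever deleted. Suppose that $T$ meets $X$ at the end of round $n$, and let $i$ be the least index with $x_i\in T$. Then $T\subseteq H\setminus\{x_1,\dots,x_{i-1}\}$, so $x_i\in Y(T)$ by Lemma 5.1(b). Thus $x_i$ was queried and deleted, a contradiction.

Suppose that $h_t=x_i$ for some $t>n$. By induction, $T=(H^{t-1}\setminus X)+x_i$ once $h_t$ is added. Lemma 5.1(b) again gives $x_i\in Y(T)$, so $x_i$ is queried and deleted. This proves the first claim.

During round $n$, the set $T$ only shrinks and false alarms remain in it. The second claim therefore follows from Lemma 5.1(b).

Finally, let $\sigma\le0.9$, and suppose that $S^*\subseteq H\setminus\{x_1,\dots,x_{i-1}\}$. In this set, each house of $S^*$ has lower price at most $0.9$ by Lemma 2.3(d), whereas $x_i$ has lower price above $\theta$. Hence $x_i\notin S^*$, and the third claim follows by induction. ∎

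### D.3 Proof of Theorem 5.3

We first record a pruning lemma.

**Lemma D.1.** *Let $B,D\subseteq H$ be disjoint sets with $|B|\ge n\ge|D|$ and $F(B\cup D)-F(B)\ge|D|/2$. There is a set $K\subseteq D$ such that giving priority 2 to $K$, priority 1 to $B$, and priority 0 to the rest yields a saving of at least $|D|/12$.*

*Proof.* Start with $K=D$. While some $h\in K$ has $P_h(B\cup K)<1/4$, delete it from $K$. At the end,
$$|D|/2\le F(B\cup D)-F(B)\le|K|+(|D|-|K|)/4,$$
so $|K|\ge|D|/3$. The output satisfies $K\subseteq S\subseteq B\cup K$. Hence $P_h(S)\ge1/4$ for all $h\in K$, and Lemma 2.3(a) applies. ∎

The algorithm always runs a priority rule, reading zeros if the prediction runs out. It is therefore valid and $n$-flexible, and it pays at most $n-1$. By (1), it suffices to find a prediction with saving at least $k/20$ whenever $\mathrm{OPT}<k/20$. The first two bits identify one of four cases.

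**Case 1: $\sigma>0.9$.** Let $R=\{i\in[k]:s_i^*\le0.1\}$. Since $\mathrm{OPT}<k/20$, we have $|R|>k/2$. The prediction specifies $R$ with $k$ bits, and Rule C($R$) saves at least $k/10$ by Lemma 4.3.

In the other cases, $\sigma\le0.9$. Build a removal sequence until $|X|=k$ or $Y(H\setminus X)=\varnothing$. The algorithm runs the query procedure for $X$. For each query, the prediction has two bits. One answers the query, and the other says whether the house belongs to a set $K$, which is empty unless defined below. Each case makes at most $k+2k+4k=7k$ queries, so $14k+2$ bits suffice.

**Case 2: there are at least $2k$ early false alarms.** Stop the procedure at the $2k$-th one. At this point $T$ consists of $H^n$ without some $j\le|X|$ houses, and $j\le\min\{k,m-n\}$ by Lemma 5.2. Protect the $n$-set $S=T\cup\{h_{n+1},\dots,h_{n+j}\}$.

All $2k$ false alarms lie in $Y(T)$. By Lemma 5.1(c), at least $k$ of them have $P_h(S)\ge p_h(S)>\theta$. Hence $V(S)\ge\theta k$.

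**Case 3: there are fewer than $2k$ early and at least $4k$ late false alarms.** Let $D$ be the first $4k$ late false alarms, and stop the procedure at the last of them. Each $h_t\in D$ lies in $Y(H^t\setminus X)$, so $P_{h_t}(H^t\setminus X)>\theta$. By monotonicity and submodularity,
$$F(H^n\cup D)\ge F\big((H^n\setminus X)\cup D\big)\ge F(H^n\setminus X)+3.8k\ge F(H^n)+2.8k.$$
Take $K$ from Lemma D.1 with $B=H^n$. Every house of $K$ is queried on arrival, so the priorities are known in time. The saving is at least $k/3$.

**Case 4: there are fewer than $2k$ early and fewer than $4k$ late false alarms.** Run the procedure to the end. By Lemma 5.2, every $h_t\in X$ is queried in round $\max\{t,n\}$.

If $Y(H\setminus X)\ne\varnothing$, then $|X|=k$ and
$$F(H)-F(H\setminus X)=\sum_{i=1}^kP_{x_i}\big(H\setminus\{x_1,\dots,x_{i-1}\}\big)>\theta k.$$
In this event, take $K$ from Lemma D.1 with $B=H\setminus X$ and $D=X$. Otherwise, leave $K$ empty.

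Give priority 2 to $K$, priority 1 to $H\setminus X$, and priority 0 to the rest. If $Y(H\setminus X)\neq\varnothing$, the saving is at least $k/12$. Otherwise, Lemmas 5.1(a) and 2.3(b) give a saving of at least $n/20$. ∎

## E Omitted Proofs from Section 6

### E.1 Proof of Theorem 6.1

**Lower bound on the loss.** Apply Theorem 3.1 with $b=0$, $r=d-1$, and $k=2d-1$. Then $m=n+d$, $k+r<3d$, and
$$\frac{2^r}{\binom kr}=\frac{2^d}{\binom{2d}d}\le2\sqrt d\,2^{-d}.$$
This gives the second inequality of the theorem.

**Upper bound on the loss.** Run one of the following two rules, each with probability $1/2$.

1. Run the query procedure, answering each query by a fair coin. Give priority 0 to deleted houses and priority 1 to the rest.
2. Choose a uniformly random set $C\subseteq H^n$ of size $2d$, and protect $H\setminus C$. This set has at most $n-d$ houses.

By (1), it suffices to show that $\mathbb E[V(S)]+\mathrm{OPT}\ge8^{-d}n/40$. We may assume that $\mathrm{OPT}<n/(24d)$.

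**Case 1: $\sigma\le0.9$.** Extend a removal sequence until $Y(H\setminus X)=\varnothing$. By Lemma 5.2, $|X|\le d$ and all early false alarms lie in $Y(H^n\setminus X)$. Parts (a) and (c) of Lemma 5.1, with $Z=H\setminus X$, show that $|Y(H^n\setminus X)|\le d$. There are also at most $d$ late false alarms.

The procedure with correct answers thus makes at most $3d$ queries. The coins of the first rule reproduce these answers with probability at least $8^{-d}$. The saving is then at least $n/20$, by Lemmas 5.1(a) and 2.3(b).

**Case 2: $\sigma>0.9$.** We use a sampling argument in the style of Gärtner and Welzl [6]. Let $S(C)$ be the output when $H\setminus C$ is protected. Choose $h$ uniformly from $H^n\setminus C$, and let $C^+=C+h$. Given $C^+$, the house $h$ is uniform in $C^+$, and $S(C^+)$ omits at most $d$ houses. Hence
$$\Pr[h\notin S(C^+)]\le\frac d{2d+1}<\frac12.$$

The set $Q=\{a_i^*:s_i^*>0.5\}$ has fewer than $n/(12d)$ elements. Therefore $\Pr[C^+\cap Q\ne\varnothing]\le(2d+1)/(12d)\le1/4$.

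With probability at least $1/4$, we thus have both $h\in S(C^+)$ and $C^+\cap Q=\varnothing$. The first condition gives $F(S(C))\ge F(S(C^+))$, so $S(C)$ also maximizes $F$ among $n$-sets containing $H\setminus C^+$. The second condition and Lemma 2.3(d) give $P_z(S^*)\ge0.4$ for all $z\in S^*\cap C^+$. By Lemma 2.5, $P_h(S(C))\ge0.4$. Lemma 2.3(a) now yields
$$\mathbb E[V(S(C))]\ge(n-2d)\,\mathbb E[P_h(S(C))]\ge\frac{n-2d}{10}\ge\frac n{20}.$$

In both cases, the relevant rule is chosen with probability $1/2$, which proves the bound. ∎

### E.2 Proof of Proposition 6.2

By [13, Theorem 5.2], every deterministic valid algorithm has loss at least $(n-1)^2/n$, already for identical utilities.

For the upper bound, use the algorithm of [13, Theorem 5.1]. It is optimal when $m\le n+1$ and rejects every later house. It therefore suffices to show that every set $T$ of $n+1$ houses has an $n$-subset $S$ with $\mu(S)\le(n-1)^2/n$.

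Let $q=P(T)\in[0,1]^T$, and let $\pi_i=\max_{h\in T\cup\{\varnothing\}}(u_i(h)-q_h)$. A house left out of a maximum-weight matching has upper price 0. Hence Proposition 2.1(a) gives $F(T)=\sum_i\pi_i+\sum_{h\in T}q_h$. For every $S=T-g$, it follows that
$$F(S)=F(T)-q_g=\sum_i\pi_i+\sum_{h\in S}q_h.$$
A maximum-weight perfect matching $\mathbf a$ on $S$ must therefore have $u_i(a_i)-q_{a_i}=\pi_i$ for all $i$. Thus $q$ supports $\mathbf a$, and
$$\mu(S)\le\sum_{h\in S}\Big(\max_{f\in S}q_f-q_h\Big).$$
The right side is the subsidy of $S$ under the identical utilities $u(h)=q_h$. For $n+1$ houses with identical utilities in $[0,1]$, some $n$-subset has subsidy at most $(n-1)^2/n$ [13, Theorem F.2]. ∎

### E.3 Proof of Proposition 6.3

The recurrence below resembles the one for randomized ski rental [9]. Let $\beta$ be the loss of the algorithm, and put $c=n-1$. Release $n-1$ houses of value 0, followed by $n$ houses of value 1. Let $\ell_j\ge1$ be the number of value-1 houses held after the $j$-th of them arrives, and let $y_j=\mathbb E[\ell_j]-1$. Then $y_1=0$. For $j\ge2$, we have $\ell_j-\ell_{j-1}\le\mathbf 1[\ell_j\ge2]$, so $y_j-y_{j-1}\le\Pr[\ell_j\ge2]$.

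For $2\le j\le n$, consider the instance that ends with one more value-0 house right after the $j$-th value-1 house. It has $\mathrm{OPT}=0$. If $\ell_j\ge2$, the final set contains between 1 and $\ell_j$ houses of value 1, so its subsidy is at least $n-\ell_j$. Hence
$$\beta\ge c\Pr[\ell_j\ge2]-y_j\ge c\,(y_j-y_{j-1})-y_j.$$
Rearranging gives $y_j+\beta\le\frac c{c-1}(y_{j-1}+\beta)$, and so $y_n+\beta\le\big(\frac c{c-1}\big)^c\beta$.

The original instance also has $\mathrm{OPT}=0$, and the algorithm pays $c-y_n$ on it in expectation. Thus $c\le y_n+\beta$. Combining the two bounds,
$$\beta\ge c\Big(1-\frac1c\Big)^c=(c-1)\Big(1-\frac1c\Big)^{c-1}\ge\frac{n-2}{e}.\qquad∎$$
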